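# THE NOISE FLOOR OF RESPONSE-CONDITIONED STEP-SIZE ROUTING

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with a constant step size $\eta$ stalls at an excess loss of order $\eta$. Suppose that a router sees each stochastic gradient and then decides which of several such methods applies it to one shared iterate. Existing theory shows that a learned router is asymptotically no worse than the best fixed method. We ask how much better the best router is.

Consider a strongly convex quadratic with Hessian $H$, Gaussian noise of covariance $\Sigma$, and any finite portfolio of at least two step sizes proportional to $\eta$. For small $\eta$ and $B\ge\eta^{-3/2}$ steps, the optimal terminal excess loss is

$$\frac{\operatorname{tr}(H^{-1}\Sigma)}{2B}+\frac{\chi^2\eta^2}{8}\int_0^\infty \operatorname{df}(t)^2\,dt .$$

Here $\operatorname{df}(t)$ is the ridge degrees of freedom of $H\Sigma$, and $\chi$ is an explicit portfolio constant. The formula holds up to dimension-free factors, which tend to one as the effective rank of $H\Sigma$ grows. An explicit learned router attains it. For commuting $H$ and $\Sigma$, we also determine the order of the floor without the small-step limit. Leaving order $\eta$ requires about $\eta^{-1/2}$ gradient-dependent decisions, and this exponent is sharp.

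## 1 Introduction

Constant-step stochastic methods stop improving when the noise they add balances their contraction. Switching among finitely many of them appears unable to remove this floor, since even the most cautious candidate keeps adding noise.

Anonymous (2027) study a protocol in which the gradient is revealed before a *router* chooses the method that consumes it. They bound the positive part of the regret against the best fixed method by $\widetilde O(B^{-1/2})$. They also give a two-step example in which planning beats greedy choice by $1/135$. Their bound gives no reason to reroute, and they note that the best switching policy would be a stronger benchmark. We ask about that policy: *what is the noise floor of a portfolio when the method is chosen after the gradient?*

A choice correlated with the noise turns some of the noise into drift. This drift is bounded and must be shared among all directions. Directions corrected early collect new noise before the run ends, and larger steps buy drift at the price of variance. For portfolios of step sizes, these tradeoffs have a closed-form solution.

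**Contributions.**

1. **The optimal loss.** Theorem 1 proves the formula in the abstract, with a lower bound over all routers and a matching learned router (Algorithm 1). Any two distinct step sizes lower the floor from order $\eta$ to order $\eta^2$.
2. **When routing helps.** For commuting $H$ and $\Sigma$, Theorem 2 gives the floor up to constants in every dimension, for all step sizes up to $1/(2\|H\|)$.
3. **Rerouting is necessary.** Routers with $o(\eta^{-1/2})$ gradient-dependent decisions remain at order $\eta$ (Proposition 1). At polynomial budgets, this includes all three routers of Anonymous (2027). The separation also holds under their noise assumption (Proposition 2).
4. **Vector balancing.** The same proof gives the sharp terminal value of online Gaussian vector balancing in every ellipsoidal norm of large effective rank (Corollary 1).

**Scope.** The objective is quadratic and the candidates are SGD methods without memory. The sharp constant assumes Gaussian noise. As in the original protocol, the loss is evaluated at the routed iterate, which cannot be replaced by an estimate of the minimizer.

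## 2 Related work

**Optimizer switching and schedules.** The protocol comes from Anonymous (2027). Richman & Wüthrich (2026) study repeated optimizer selection empirically. Grimmer & Shen (2026) and Condat & Richtárik (2026) obtain exact worst-case bounds and optimal step sizes for schedules fixed in advance, which cannot correlate a step with its noise. Our $1/B$ term is the classical efficient risk of averaging (Polyak & Juditsky, 1992).

**Online vector balancing.** Online choices can keep sums of random vectors small (Aru et al., 2016; Bansal & Spencer, 2020), and Lu et al. (2022) use balancing to order data for SGD. Albors et al. (2024) show that greedy signing of random unit vectors in $\mathbb R^d$ settles at radius about $\sqrt{\pi d/8}$.

The closest technical work is Fiedler et al. (2026), extended to non-Gaussian inputs by Jo & Lee (2026). They identify the limiting terminal $\ell_\infty$ discrepancy with a control problem whose value is not known explicitly. Fiedler et al. also solve the isotropic $L^2$ version of the limiting problem. We borrow their view of a choice as a bounded drift. Our problem adds an arbitrary spectrum and actions that change the variance.

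**Control with few actions.** The counting argument in Lemma 4 follows the idea of data-rate lower bounds (Nair & Evans, 2004). Our matrices $P(s)$ solve a standard linear-quadratic Riccati equation, and we bound undelivered drift by the queue recursion of Lindley (1952).

*Table 1: Closest results.*

| Work | Choice | Criterion | Result |
|---|---|---|---|
| Anonymous (2027) | optimizer | regret to best fixed method | upper bound on positive part |
| Albors et al. (2024) | sign | Euclidean norm | value of the greedy rule |
| Fiedler et al. (2026); Jo & Lee (2026) | sign | terminal $\ell_\infty$ norm | optimum as a control problem |
| This work | step size or sign | any positive definite terminal quadratic | optimum in closed form |

We know of no earlier characterization of the best switching policy in this protocol, or of the sharp balancing constant for general ellipsoids.

## 3 Routing among step sizes

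**Protocol.** Fix multipliers $0<a_1<\dots<a_K$ with $K\ge2$. For $q=0,\dots,B-1$, the router observes $g_q$ and then chooses $\alpha_q\in\{a_1,\dots,a_K\}$, possibly using private randomness:

$$g_q=H(x_q-x^\star)+\xi_q,\qquad x_{q+1}=x_q-\eta\alpha_q g_q\in\mathbb R^d. \tag{1}$$

A choice is *predictable* if it is made before $g_q$ is seen.

**Benchmark.** Write $|x|_A^2=x^\top Ax$. We minimize $\mathcal L_B=\frac12\mathbb E|x_B-x^\star|_H^2$ over all routers. For comparison, the best fixed method has loss $(1+o(1))\eta a_1\operatorname{tr}\Sigma/4$ when $\eta\to0$ and $B\ge\eta^{-3/2}$.

**Assumption 1 (Noise and curvature).** The $\xi_q$ are independent $N(0,\Sigma)$ vectors, with $\Sigma\succ0$ known. The eigenvalues of the symmetric matrix $H$ lie in a known compact interval in $(0,\infty)$.

Throughout, $c,C>0$ depend only on $a_1,\dots,a_K$. Asymptotic notation may also depend on the instance.

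### 3.1 Two constants

**The portfolio constant.** Let $Z\sim N(0,1)$. The convex function $t\mapsto\mathbb E\max_i(ta_iZ-a_i^2)$ is negative at zero and tends to infinity. Let $\chi$ be its unique positive root. At $t=\chi$, the maximum is attained by $\pi(Z)$, the multiplier nearest to $\chi Z/2$. Put

$$\mu=\mathbb E[\pi(Z)Z],\qquad v=\mathbb E[\pi(Z)^2]=\chi\mu .$$

By definition, every random multiplier $\alpha$, however it depends on $Z$, satisfies

$$\chi\,\mathbb E[\alpha Z]\le\mathbb E[\alpha^2]. \tag{2}$$

**The problem constant.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M=\Sigma^{1/2}H\Sigma^{1/2}$. Define

$$\operatorname{df}(t)=\sum_j\frac{\lambda_j}{\lambda_j+t},\qquad \mathcal D=\int_0^\infty\operatorname{df}(t)^2dt=\sum_{j,k}\lambda_j\lambda_k\frac{\log(\lambda_j/\lambda_k)}{\lambda_j-\lambda_k}. \tag{3}$$

A summand with $\lambda_j=\lambda_k$ equals $\lambda_j$. The *effective rank* is $R=\operatorname{tr}M/\lambda_1$.

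## 4 Method and guarantees

**The steering problem.** After whitening the noise and dividing by $\eta$, routing reduces to the following problem. The index $r=n,\dots,1$ counts the remaining steps. A policy sees a fresh $G_r\sim N(0,I)$, chooses $\alpha_r$, and moves to

$$y_{r-1}=F_ry_r-\alpha_rG_r,\qquad F_r=I-\alpha_r\Gamma . \tag{4}$$

Its cost is $\mathbb E|y_0|_M^2$. Here $\Gamma\succeq0$ commutes with $M$, and $\gamma=a_K\|\Gamma\|\le1/2$. Only Theorem 2 uses $\Gamma\ne0$.

**The ridge path.** For $s\ge0$, define

$$\log\det(I+\theta(s)M)=s,\qquad P(s)=(M^{-1}+\theta(s)I)^{-1},\qquad T(s)=\operatorname{tr}P(s).$$

The router moves along this path toward $s=0$. Far from the end it weights all whitened directions almost equally, and at the end it weights them by their cost. Its speed $\tau>0$ is fixed by

$$\epsilon=\frac{\mu}{8R^{1/3}},\quad \nu=(1-\gamma)\mu-2\epsilon,\quad \bar v=(1+\gamma)\Big(v+\frac{2a_K^2}{R}\Big),\quad \tau e^{2\tau/R}\bar v=2\nu^2. \tag{5}$$

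Write $\theta_r,P_r,T_r$ for the values at $s=\tau r$, and put $\kappa_r=\theta_r-\theta_{r-1}$.

**The steering rule.** Start with $w_n=0$ and $e_n=y_n$. At step $r$, let $u_r$ be the projection of $b_r=e_r+\kappa_rw_r$ onto the ball of radius $\mu$. Draw an independent $U_r\sim N(0,1)$ and set

$$\begin{aligned}
Z_r&=\langle u_r,G_r\rangle/\mu+\sqrt{1-|u_r|^2/\mu^2}\;U_r, & \alpha_r&=\pi(Z_r),\\
w_{r-1}&=F_rw_r-P_{r-1}(\alpha_rG_r-u_r), & e_{r-1}&=F_rb_r-u_r .
\end{aligned} \tag{6}$$

The vector $\kappa_rw_r$ is the drift that an unconstrained linear controller would request. The backlog $e_r$ records drift that has been requested but not yet delivered.

> **Algorithm 1: Learned ridge-path routing.** Fix $\omega\in(1/2,2/3)$. Put $n=\lceil\eta^{-\omega}\rceil$, $m=B-n$ and $m_0=\lceil\eta^{-5/4}\rceil$.
>
> 1. **Calibrate.** Use $a_1$ for the first $m$ steps.
> 2. **Fit.** On the steps $m_0\le q<m$, let $\widehat x$ be the mean iterate, and regress $g_q$ on $x_q$ with an intercept. Symmetrize the slope and clip its eigenvalues to the known interval to obtain $\widehat H$.
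> 3. **Route.** For the last $n$ steps, choose multipliers by (6), with $\Gamma=0$, with $\widehat M=\Sigma^{1/2}\widehat H\Sigma^{1/2}$ in place of $M$, and with $y_n=\Sigma^{-1/2}(x_m-\widehat x)/\eta$ and $G_r=\Sigma^{-1/2}g_{B-r}$.

**Computational cost.** The algorithm uses $B$ gradients, $B$ updates, $O(Bd^2+d^3)$ arithmetic operations, and one scalar root per routing step.

### 4.1 Main result

**Theorem 1 (Optimal terminal loss).** *Let Assumption 1 hold, fix $H,\Sigma,x_0$, and let $\eta\to0$ with $B\ge\eta^{-3/2}$. Define*

$$\boxed{\;\Lambda=\frac{\operatorname{tr}(H^{-1}\Sigma)}{2B}+\frac{\chi^2\eta^2}{8}\,\mathcal D.\;} \tag{7}$$

*(i) If $x^\star$ is fixed, or is drawn from a fixed Gaussian prior, Algorithm 1 satisfies*
$$\limsup\mathcal L_B/\Lambda\le1+CR^{-1/3}.$$

*(ii) Under any fixed nondegenerate Gaussian prior on $x^\star$, every family of routers, even one that knows $H$, satisfies*
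$$\liminf\mathcal L_B/\Lambda\ge\max\{c,\,1-CR^{-1/3}\}.$$

*(iii) If $x^\star$ is fixed and known, both bounds hold with the first term of $\Lambda$ removed. In this case Step 3 uses $x^\star$ in place of $\widehat x$.*

**Discussion.** The first term is the cost of locating the minimizer, and the second is the cost of placing the iterate there. Since $\Lambda=o(\eta)$, routing removes all but a vanishing fraction of the best fixed method's excess loss.

Lemma 1 shows that $\mathcal D$ is within absolute factors of $\sum_jj\lambda_j$. In effect, the $j$-th most costly direction retains $j$ steps of noise. Contraction alone leaves about $1/(\eta h)$ steps of noise in a direction of curvature $h$. The next theorem shows that each direction pays the smaller of the two.

**Theorem 2 (The floor without a small-step limit).** *Let Assumption 1 hold. Suppose that $H$ and $\Sigma$ commute, with eigenvalue pairs $(h_j,\sigma_j^2)$, and that $\eta a_K\|H\|\le1/2$. Let $\mathcal L_B^\star$ be the optimal loss of a router that knows the model, and put*

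$$\mathcal A=\min_{\rho}\sum_{j=1}^d\eta\sigma_j^2\min\{1,\rho(j)\,\eta h_j\},$$

*where $\rho$ ranges over permutations of $\{1,\dots,d\}$. Then*
$$c\mathcal A\le\liminf_{B\to\infty}\mathcal L_B^\star\le\limsup_{B\to\infty}\mathcal L_B^\star\le C\mathcal A .$$

**How many decisions are needed.** A router *makes at most $N$ decisions* if its choice is predictable on all but at most $N$ steps, each of which is designated before its gradient is seen.

**Proposition 1 (Few decisions keep the old floor).** *Fix an instance whose noise is a martingale difference with conditional covariance $\Sigma\succ0$. If $\eta\to0$, $\eta B\to\infty$ and $N=o(\eta^{-1/2})$, every router with at most $N$ decisions satisfies*
$$\mathcal L_B\ge(1-o(1))\frac{a_1^2}{4a_K}\,\eta\operatorname{tr}\Sigma .$$

Algorithm 1 allows $\omega$ arbitrarily close to $1/2$, so the exponent is sharp. The routers PE–Commit, PE–Post and PE–RCR of Anonymous (2027) make $O(\log B)$ decisions. At $B=\lceil\eta^{-2}\rceil$, they therefore lose a factor of at least order $1/\eta$. This remains true under their bounded noise.

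**Proposition 2 (Bounded noise).** *Fix an instance whose noise is a uniformly bounded martingale difference with conditional covariance $\Sigma\succ0$. In Step 3 of Algorithm 1, choose instead $a_K$ if $\langle x_q-\widehat x,g_q\rangle>0$, and $a_1$ otherwise. Then $\mathcal L_B=O(\eta^2+1/B)$ as $\eta\to0$ with $B\ge\eta^{-3/2}$.*

**Corollary 1 (Balancing in an ellipsoid).** *For $M\succ0$, let $V_n$ be the infimum of $\mathbb E|\sum_{k\le n}\varepsilon_kG_k|_M^2$ over online choices of signs $\varepsilon_k$. With absolute constants $c$ and $C$,*
$$\max\{c,1-CR^{-1/3}\}\le\liminf_{n\to\infty}\frac{8V_n}{\pi\mathcal D}\le\limsup_{n\to\infty}\frac{8V_n}{\pi\mathcal D}\le1+CR^{-1/3}.$$

**Proof sketch.** Rule (6) realizes any drift of norm at most $\mu$. The ridge path keeps the requested drift just below this capacity on average, so the backlog is small (Lemma 2). For the lower bound, we telescope $y^\top P(s)y$ with $s$ proportional to the sum of the remaining squared multipliers. Inequality (2) then completes a square at every step. This clock depends on the future, but it takes only polynomially many values on each dyadic block, so a union bound suffices (Lemma 3). Counting action sequences gives the lower bound in every dimension (Lemma 4). Appendix A contains the full proofs.

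## 5 Examples

**Two step sizes.** For the portfolio $\{\eta,2\eta\}$, the constant $\chi$ solves $\mathbb E[\chi Z-3]_+=1$, so $\chi\approx5.46$. With $H=\Sigma=I$ and $d$ large, the small-step floor is about $3.73\,\eta^2d^2$, against $\eta d/4$ for the best fixed method. Theorem 2 gives order $\eta d\min\{1,\eta d\}$, so the gain is only a constant factor once $\eta d\ge1$.

**Decaying spectra.** Ordering directions by decreasing curvature gives $\rho(j)h_j\le\operatorname{tr}H$. Hence $\mathcal A\le(\eta\operatorname{tr}H)(\eta\operatorname{tr}\Sigma)$, and routing gains at least a factor $c/(\eta\operatorname{tr}H)$ in the commuting case. If $\Sigma=H$ and $h_j=j^{-p}$ with $p>1$, the floor is of order $\eta^2$ uniformly in the dimension.

## 6 Limitations and conclusion

The sharp constant requires a small step size for the given instance and a large effective rank. We do not know whether the error $R^{-1/3}$ is optimal. Theorem 2 assumes a known commuting model. Momentum, different preconditioners and nonquadratic objectives are not covered, and we report no experiments.

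Within this scope, seeing the gradient before choosing the method changes the order of the noise floor. The optimal floor depends on the portfolio only through $\chi$ and on the problem only through $\mathcal D$.

## References

A. Albors, F. Clément, S. Kiami, B. Sodt, D. Yifan, and T. Zeng. Approximately jumping towards the origin. arXiv:2412.04284, 2024.

Anonymous. Response-conditioned optimizer routing on one irreversible trajectory. Submitted to ICLR, 2027.

J. Aru, B. Narayanan, A. Scott, and R. Venkatesan. Balancing sums of random vectors. arXiv:1610.05221, 2016.

N. Bansal and J. H. Spencer. On-line balancing of random inputs. *Random Structures & Algorithms*, 2020.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.

L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

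C. Fiedler, J. Jackson, D. Lacker, and J. Niles-Weed. The mean-field limit of online stochastic vector balancing. arXiv:2605.14149, 2026.

B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

S. Jo and T. Lee. Exact universality of online discrepancy. arXiv:2610.00103, 2026.

D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 1952.

Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. arXiv:2205.10733, 2022.

G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 2004.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.

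R. Richman and M. V. Wüthrich. Many optimizers but only one training path: Repeated resampling for adaptive optimizer selection. arXiv:2608.18810, 2026.

## A Full proofs

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector, and $\mathbb E_r$ for expectation given the history before step $r$. For $p\ge2$ and martingale differences $D_k$, the inequality of Burkholder (1973) gives

$$\Big\|\sum_kD_k\Big\|_p^2\le C_p\sum_k\|D_k\|_p^2. \tag{8}$$

In the steering problem we use an orthonormal basis in which $M$ and $\Gamma$ are diagonal.

### A.1 The ridge path

**Lemma 1 (Ridge path identities).** *For $s,t\ge0$:*

*(a) $\theta'=1/T$, $P'=-P^2/T$, $\|P\|\le T/R$, and $e^{-t/R}T(s)\le T(s+t)\le T(s)$.*

*(b) $\theta\|P\|\le1$ and $\theta(s)T(s)\le s$.*

*(c) $\int_s^\infty\operatorname{tr}P^2=T(s)^2/2$ and $\int_s^\infty\|P\|^2\le T(s)\|P(s)\|$.*

*(d) $\int_0^\infty T=\mathcal D$ and $\int_0^\infty\operatorname{tr}(M^{-1}P^2)=\mathcal D/2$.*

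*(e) $R\operatorname{tr}M\le\sum_j(2j-1)\lambda_j\le\mathcal D\le\frac{\pi^2}4\sum_j(2j-1)\lambda_j$.*

*Proof.* The eigenvalues of $P$ are $p_j=\lambda_j/(1+\theta\lambda_j)$. Differentiation gives the two derivatives in (a). Since $p_j/p_1\ge\lambda_j/\lambda_1$, we have $\|P\|\le T/R$, and hence $-T/R\le T'\le0$. Part (b) follows from $x/(1+x)\le\min\{1,\log(1+x)\}$. Part (c) follows from $\operatorname{tr}P^2=-TT'$ and $p_1^2=-Tp_1'$.

For (d), substitute $t=1/\theta$ in $\int T\,ds=\int T^2d\theta$ and use $T=t\operatorname{df}(t)$. Next, $M^{-1}P^2=P-\theta P^2$, and integration by parts gives $\int\theta\operatorname{tr}P^2\,ds=\frac12\int\theta'T^2ds=\mathcal D/2$.

For (e), note that $\sum_j(2j-1)\lambda_j=\sum_{j,k}\min\{\lambda_j,\lambda_k\}$. Each minimum is at least $\lambda_j\lambda_k/\lambda_1$ and at most the corresponding summand of (3). Finally, let $N(t)=\#\{j:\lambda_j>t\}$. Then
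$$\int_0^\infty N^2=\sum_j(2j-1)\lambda_j,\qquad \operatorname{df}(t)=\int_0^\infty \frac{N(tu)}{(1+u)^2}\,du.$$
Minkowski's inequality and $\int_0^\infty u^{-1/2}(1+u)^{-2}du=\pi/2$ give the last bound. ∎

### A.2 Upper bound for steering

**Lemma 2 (Cost of the steering rule).** *If $|y_n|\le\epsilon n$, rule (6) gives $y_0=M^{-1}w_0+e_0$, where*

$$\mathbb E|M^{-1}w_0|_M^2\le(1+C\gamma+CR^{-1/3})\frac{\chi^2}4\mathcal D,\qquad \|w_0\|_4\le C\operatorname{tr}M,\qquad \|e_0\|_4\le C\sqrt R .$$

*In particular, $\mathbb E|e_0|_M^2\le C\mathcal D/R$. If $\Gamma=0$, then $\mathbb Ew_0=0$.*

*Proof.* Since $P_r^{-1}=P_{r-1}^{-1}+\kappa_rI$, induction gives $y_r=P_r^{-1}w_r+e_r$. We have $\mu/4\le\nu\le\mu$ and $\mu^2\le v$, so (5) implies

$$c\le\tau\le2,\qquad \frac{\bar v}{2\tau}=\frac{\bar v^2e^{2\tau/R}}{4\nu^2}\le(1+C\gamma+CR^{-1/3})\frac{\chi^2}4. \tag{9}$$

*Step 1: one choice.* Given the past, $Z_r$ is standard normal. The vector $G_r-Z_ru_r/\mu$ is centered, independent of $Z_r$, and has covariance at most $I$. Therefore $\zeta_r=\alpha_rG_r-u_r$ satisfies

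$$\mathbb E_r\zeta_r=0,\qquad \mathbb E_r[\zeta_r^\top A\zeta_r]\le v\operatorname{tr}A+a_K^2\|A\|\quad(A\succeq0). \tag{10}$$

This proves $\mathbb Ew_0=0$ when $\Gamma=0$. Since $|\alpha_r|\le a_K$, for $p\le24$ the conditional $L^p$ norms of $\langle b,\zeta_r\rangle$ and $|A\zeta_r|$ are at most $C|b|$ and $C(\operatorname{tr}A^2)^{1/2}$, respectively.

*Step 2: the main term.* For real $w,z$ and $0\le t\le\gamma$,

$$((1-t)w-z)^2\le w^2-2wz+(1+\gamma)z^2. \tag{11}$$

Apply this to coordinate $j$ of the recursion for $w$, divide by $\lambda_j$, and sum over coordinates and steps. By (10) and $\|M^{-1}P^2\|\le\|P\|\le T/R$,

$$\mathbb E|M^{-1}w_0|_M^2\le(1+\gamma)\sum_{r\ge0}\Big(v\operatorname{tr}(M^{-1}P_r^2)+\frac{a_K^2T_r}R\Big)\le\frac{\bar v}{2\tau}\mathcal D+C\operatorname{tr}M .$$

The last inequality compares a decreasing sum with the integrals in Lemma 1(d). The first claim follows from (9) and Lemma 1(e).

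*Step 3: the requested drift.* By (11),

$$|w_r|^2\le\sum_{k=r+1}^n\Delta_k,\qquad \Delta_k=-2\langle w_k,P_{k-1}\zeta_k\rangle+(1+\gamma)|P_{k-1}\zeta_k|^2 .$$

Lemma 1(c) gives $\sum_{j\ge r}\operatorname{tr}P_j^2\le CT_r^2$. Let $A_r=\max_{r\le k\le n}\|w_k\|_{12}<\infty$. Taking $L^6$ norms in the display and applying (8) to the linear terms gives $A_r^2\le CA_rT_r+CT_r^2$. Hence $A_r\le CT_r$, which proves the second claim. It also shows that $D_k=\Delta_k-\mathbb E_k\Delta_k$ satisfies

$$\|D_{j+1}\|_{12}\le CT_j\|P_j\|. \tag{12}$$

For $r\ge1$, (10) and Lemma 1(a,c) give

$$\sum_{k>r}\mathbb E_k\Delta_k\le\frac{\bar v}{2\tau}T_{r-1}^2,\qquad \kappa_r\le\frac{\tau}{T_r}\le\frac{\tau e^{\tau/R}}{T_{r-1}}.$$

By (5), it follows that $\kappa_r^2|w_r|^2\le\nu^2+\kappa_r^2\sum_{k>r}D_k$. Using $x\le(x^2+\nu^2)/(2\nu)$, we obtain

$$\sum_{r=1}^l\kappa_r|w_r|\le\nu l+X_l,\qquad X_l=\frac1{2\nu}\sum_{j=1}^{n-1}\Big(\sum_{r=1}^{\min\{j,l\}}\kappa_r^2\Big)D_{j+1}. \tag{13}$$

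Since $\sum_{r\le j}\kappa_r^2\le\tau\theta_j/T_j$, (12) bounds the $L^{12}$ norm of the $j$-th term by $C\theta_{\min\{j,l\}}\|P_j\|$. By (8) and Lemma 1(b,c),

$$\|X_l\|_{12}^2\le Cl+C\theta_l^2T_l\|P_l\|\le Cl. \tag{14}$$

*Step 4: the backlog.* We have $e_{r-1}=F_r(b_r-u_r)-\alpha_r\Gamma u_r$, so

$$|e_{r-1}|\le[\,|b_r|-\mu\,]_++\gamma\mu\le\max\{|e_r|+\kappa_r|w_r|-(1-\gamma)\mu,\ \mu\}.$$

Unroll this recursion. By (13), $(1-\gamma)\mu=\nu+2\epsilon$ and $|e_n|\le\epsilon n$,
$$|e_0|\le\mu+\max_{1\le l\le n}[X_l-\epsilon l]_+ .$$
By (14),

$$\mathbb E\max_l[X_l-\epsilon l]_+^4\le C\sum_{l\ge1}\min\{l^2,\ l^6(\epsilon l)^{-8}\}\le C\epsilon^{-6}\le CR^2 .$$

This proves the third claim. Finally, $\mathbb E|e_0|_M^2\le C\lambda_1R=C\operatorname{tr}M\le C\mathcal D/R$. ∎

### A.3 Lower bounds for steering

**Lemma 3 (Sharp lower bound).** *If $\Gamma=0$, then for every $n$, every initial state and every policy,*

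$$\mathbb E|y_0|_M^2\ge\frac{\chi^2}4\int_0^{c_0n}T(s)\,ds-CR^{-1/3}\mathcal D,\qquad c_0=2a_1^2/\chi^2 .$$

*Proof.* Put $\delta=R^{-1/3}$. We may assume that $R$ exceeds a portfolio constant, since otherwise a large $C$ makes the right side negative. Then $\beta=2/\chi^2+(2+8/\chi^2)\delta$ satisfies

$$\beta e^{-\beta a_K^2/R}(1-\delta)\ge2/\chi^2+\delta. \tag{15}$$

Define the clock $s_r=\beta\sum_{k=1}^r\alpha_k^2\ge c_0r$, and put
$$I_r=y_{r-1}^\top P(s_{r-1})y_{r-1}-y_r^\top P(s_r)y_r .$$
Since $P(0)=M$, we have $|y_0|_M^2\ge\sum_rI_r$.

*Step 1: a pathwise inequality.* Abbreviate $P=P(s_r)$, $T=T(s_r)$, $p=Py_r$, $\alpha=\alpha_r$ and $G=G_r$. By Lemma 1(a),

$$P(s_{r-1})-P=(\theta(s_r)-\theta(s_{r-1}))P(s_{r-1})P\succeq\beta\alpha^2e^{-\beta a_K^2/R}P^2/T .$$

Also $|Py_{r-1}|^2\ge(1-\delta)|p|^2-\alpha^2|PG|^2/\delta$, and $|PG|^2\le\delta^3T\,G^\top PG$. With (15), these give

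$$I_r\ge-2\alpha\langle p,G\rangle+\alpha^2G^\top PG+\alpha^2\Big(\frac2{\chi^2}+\delta\Big)\frac{|p|^2}T-C\delta^2G^\top PG .$$

Now use $2|p|^2/(\chi^2T)\ge2|p|/\chi-T/2$ to obtain

$$I_r\ge\tfrac12\alpha_r^2T(s_r)-J_r(s_r)-a_K^2|N_r(s_r)|-C\delta^2G_r^\top P(c_0r)G_r, \tag{16}$$

where $N_r(s)=G_r^\top P(s)G_r-T(s)$ and, with $p=P(s)y_r$,

$$J_r(s)=2\Big(\alpha_r\langle p,G_r\rangle-\frac{\alpha_r^2|p|}\chi\Big)-\frac{\delta a_1^2|p|^2}{T(s)} .$$

*Step 2: the terms other than $J_r$.* By Lemma 1(a,d),

$$\frac12\sum_r\alpha_r^2T(s_r)\ge\frac{e^{-\beta a_K^2/R}}{2\beta}\int_0^{s_n}T\ge\frac{\chi^2}4\int_0^{c_0n}T-C\delta\mathcal D .$$

Since $\sum_{r\ge1}T(c_0r)\le\mathcal D/c_0$, the last terms of (16) cost at most $C\delta^2\mathcal D$ in expectation. Next, with $p_1=\|P\|$,
$$\mathbb E|N_r'|\le\sqrt{2\operatorname{tr}P^4}\,/\,T\le\sqrt{2|p_1'||T'|}.$$
Because $N_r(\infty)=0$, integration and Cauchy–Schwarz give

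$$\mathbb E\sup_{s\ge c_0r}|N_r(s)|\le\sqrt{2p_1(c_0r)T(c_0r)}\le\sqrt{2/R}\;T(c_0r).$$

These bounds sum to at most $C\delta\mathcal D$.

*Step 3: the dependence of the clock on the future.* First suppose that $s$ is determined before step $r$. If $p\ne0$, then $Z=\langle p,G_r\rangle/|p|$ is conditionally standard normal. By (2), the variable $Y=\alpha_rZ-\alpha_r^2/\chi$ has nonpositive conditional mean. Since $|Y|\le C(1+|Z|)$, it is sub-Gaussian, so $\mathbb E_re^{tY}\le e^{Ct^2}$ for $t\ge0$. Consequently,

$$\mathbb E_re^{tJ_r(s)}\le1\qquad\text{for }0\le t\le c\delta/T(s). \tag{17}$$

This is trivial when $p=0$.

Now fix $\ell=2^k\le n$ and consider the block $\ell\le r\le L$, where $L=\min\{2\ell-1,n\}$. The value $s_L$ depends only on how often each multiplier is used, so it lies in a deterministic set of size at most $(2\ell)^K$. For each $\sigma$ in this set, let

$$s_r^\sigma=\max\Big\{c_0\ell,\ \sigma-\beta\sum_{r<j\le L}\alpha_j^2\Big\}.$$

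This quantity is determined before step $r$, and it equals $s_r$ when $\sigma=s_L$. With $t=c\delta/T(c_0\ell)$, (17) gives $\mathbb E\exp(t\sum_{r=\ell}^LJ_r(s_r^\sigma))\le1$ for every $\sigma$. Summing over $\sigma$ and applying Jensen's inequality yields

$$\mathbb E\sum_{r=\ell}^LJ_r(s_r)\le\frac{K\log(2\ell)}t\le\frac C\delta(k+1)T(c_02^k).$$

Lemma 1(d,e) gives $T(s)\le\mathcal D\min\{1/R,1/s\}\le\mathcal D\delta^2s^{-1/3}$. The sum over $k$ is therefore at most $C\delta\mathcal D$. Summing (16) completes the proof. ∎

**Lemma 4 (Lower bound in every dimension).** *Let $t_j=\min\{n,1/(a_K\Gamma_{jj})\}$. For every initial state and every policy,*
$$\mathbb E|y_0|_M^2\ge c\min_\rho\sum_j\lambda_j\min\{\rho(j),t_j\}.$$
*In particular, the cost is at least $c\mathcal D$ if $\Gamma=0$ and $n\ge d$.*

*Proof.* Let $Y_j=\mathbb Ey_{0,j}^2$ and $c_1=a_1^2/16$. Given $y_1$, the coordinate $y_{0,j}$ is one of $K$ Gaussian variables, each of variance at least $a_1^2$. Thus $\Pr(|y_{0,j}|\le t)\le Kt/a_1$, and so $Y_j\ge c$. Let $\ell_j$ be the least element of $\{1,2,4,\dots\}$ with $Y_j\le c_1\ell_j/2$. Then $Y_j\ge c\ell_j$.

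Consider a nonempty set $S_\ell=\{j:\ell_j=\ell\le t_j\}$. Condition on the history before step $\ell$. For each of the $K^\ell$ fixed sequences of remaining multipliers, the terminal coordinates in $S_\ell$ are independent Gaussians. Their variances are at least $a_1^2\ell(1-a_K\Gamma_{jj})^{2\ell}\ge c_1\ell$, because $1-x\ge4^{-x}$ on $[0,1/2]$.

A Gaussian $X$ with such a variance satisfies $\mathbb Ee^{-X^2/(2c_1\ell)}\le2^{-1/2}$, whatever its mean. The policy follows one of these sequences, so Jensen's inequality gives

$$e^{-|S_\ell|/4}\le\mathbb E\exp\Big(-\sum_{j\in S_\ell}\frac{y_{0,j}^2}{2c_1\ell}\Big)\le K^\ell2^{-|S_\ell|/2}.$$

Hence $|S_\ell|\le11\ell\log K$.

Let $\rho$ list $S_1,S_2,S_4,\dots$ first and the other coordinates last. For $j\in S_\ell$ we have $\rho(j)\le22\ell\log K\le CY_j$. For every other $j$ we have $t_j<\ell_j\le CY_j$. This proves the first claim. The second follows from the rearrangement inequality and Lemma 1(e). ∎

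*Proof of Corollary 1.* When $\Gamma=0$, Lemmas 2–4 use $a_1$ and $a_K$ only as lower and upper bounds on $|\alpha_r|$. They therefore apply to the multipliers $\{-1,1\}$, with both bounds equal to one. Here $\chi=1/\mathbb E|Z|=\sqrt{\pi/2}$. Take $y_n=0$ and let $n\to\infty$. ∎

### A.4 From steering to routing

*Proof of Theorem 1(i).* We call an event *rare* if its probability is $O(\eta^k)$ for every $k$.

*Step 1: calibration.* Let $N=m-m_0\sim B$, and let $\bar\xi$ be the mean noise on the fitted steps. For small $\eta$, the calibration map contracts by $1-\Omega(\eta)$, so the initial error is multiplied by $\exp(-\Omega(\eta^{-1/4}))$ by step $m_0$. Summing (1) gives

$$\widehat x-x^\star=-H^{-1}\bar\xi+\frac{H^{-1}(x_{m_0}-x_m)}{\eta a_1N}.$$

By (8) and $\eta B\to\infty$, for every fixed $p$,

$$\|x_q-x^\star\|_p=O(\sqrt\eta)\quad(m_0\le q\le m),\qquad \|\widehat x-x^\star+H^{-1}\bar\xi\|_p=o(B^{-1/2}). \tag{18}$$

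Thus $\|\widehat x-x^\star\|_p=O(B^{-1/2})$ and $\mathbb E|\widehat x-x^\star|_H^2\sim\operatorname{tr}(H^{-1}\Sigma)/B$.

The error of the regression slope is

$$\Big(\sum_q\xi_q(x_q-\widehat x)^\top\Big)\Big(\sum_q(x_q-\widehat x)(x_q-\widehat x)^\top\Big)^{-1}.$$

Replacing $\widehat x$ by $x^\star$ changes each sum by $O_P(1)$. The first sum is then a martingale of size $O_P(\sqrt{\eta N})$.

Apart from the negligible transient, the vectors $x_q-x^\star$ are centered and jointly Gaussian. Their covariances are at least $\Omega(\eta)I$, and their cross-covariances are $O(\eta e^{-\Omega(\eta|q-q'|)})$. By the Gaussian fourth-moment formula, the entries of the second sum have variance $O(\eta N)$, while its mean is at least $\Omega(\eta N)I$. Hence $\widehat H\to H$ in probability.

*Step 2: the last gradients are almost pure noise.* Every $I-\eta a_iH$ is a contraction, so under any choices

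$$\|x_q-x^\star\|_p=O(\sqrt\eta+\eta n)=O(\eta^{1-\omega})\qquad(m\le q\le B). \tag{19}$$

Let $z_q=\Sigma^{-1/2}H(x_q-x^\star)$. Let $\mathcal E$ be the event that $|y_n|\le\epsilon n$ and that $|z_q|\le\eta^{1/3}$ for $m\le q<B$. Its complement is rare, by (18), (19), $1/2<\omega<2/3$ and $\epsilon\ge\mu/(8d^{1/3})$. By Cauchy–Schwarz, the complement contributes $o(\eta^2)$ to the loss.

Condition on $x^\star$ and on a calibration history with $|y_n|\le\epsilon n$. Consider two laws for the remaining whitened gradients. Under $\mathbb Q$ they are independent $N(0,I)$. Under $\mathbb P'$ they are conditionally $N(z_q\mathbf 1\{|z_q|\le\eta^{1/3}\},I)$. The law $\mathbb P'$ agrees with the true law on $\mathcal E$, and

$$\mathbb E_{\mathbb Q}(d\mathbb P'/d\mathbb Q-1)^2\le e^{n\eta^{2/3}}-1=o(1).$$

For $\phi=|x_B-x^\star|_{\widehat H}^2$, Cauchy–Schwarz therefore gives the conditional bound

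$$\mathbb E[\phi\mathbf 1_{\mathcal E}]\le\mathbb E_{\mathbb Q}\phi+o(1)(\mathbb E_{\mathbb Q}\phi^2)^{1/2}. \tag{20}$$

*Step 3: steering.* Under $\mathbb Q$, the routing phase is exactly (4), and $x_B=\widehat x+\eta\Sigma^{1/2}y_0$. Apply Lemma 2 to $\widehat M$. Using $\mathbb Ew_0=0$, and the triangle inequality for $e_0$, we get

$$\mathbb E_{\mathbb Q}\phi\le(1+C\widehat R^{-1/3})\Big(|\widehat x-x^\star|_{\widehat H}^2+\frac{\chi^2\eta^2}4\widehat{\mathcal D}\Big).$$

The fourth-moment bounds in Lemma 2 give $(\mathbb E_{\mathbb Q}\phi^2)^{1/2}=O(\eta^2+|\widehat x-x^\star|^2)$.

The matrix $\widehat H$ lies in a fixed compact set of positive definite matrices and converges to $H$ in probability. Also $B|\widehat x-x^\star|^2$ is bounded in $L^2$. Multiply (20) by $\|\widehat H^{-1/2}H\widehat H^{-1/2}\|$ and average over the conditioning. This gives $\mathcal L_B\le(1+CR^{-1/3}+o(1))\Lambda$. ∎

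*Proof of Theorem 1(ii).* Given $x^\star$, the observations $g_q-Hx_q=-Hx^\star+\xi_q$ are independent and do not depend on the actions. With prior covariance $S_0$, the posterior after $q$ gradients has covariance $S_q=(S_0^{-1}+qH\Sigma^{-1}H)^{-1}$. Let $\bar x_q$ be its mean. Then

$$2\mathcal L_B=\operatorname{tr}(HS_B)+\mathbb E|x_B-\bar x_B|_H^2,\qquad \operatorname{tr}(HS_B)\sim\operatorname{tr}(H^{-1}\Sigma)/B. \tag{21}$$

It suffices to consider subsequences on which $\mathcal L_B\to0$. Fix an integer $n\ge d$, independent of $\eta$. Inverting (1) gives
$$x_q-x^\star=(I-\eta\alpha_qH)^{-1}(x_{q+1}-x^\star+\eta\alpha_q\xi_q),$$
so $\|x_q-x^\star\|_2\to0$ for $B-n\le q\le B$. Moreover,
$$\mathbb E|\bar x_B-\bar x_{B-n}|^2=\operatorname{tr}(S_{B-n}-S_B)=O(B^{-2})=o(\eta^2).$$
It follows that

$$\frac{x_B-\bar x_B}\eta=\frac{x_{B-n}-\bar x_{B-n}}\eta-\sum_{q=B-n}^{B-1}\alpha_q\xi_q+o_{L^2}(1).$$

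Condition on $x^\star$ and the history before step $B-n$, and multiply by $\Sigma^{-1/2}$. The first two terms on the right become the terminal state of a steering policy with $\Gamma=0$. Lemmas 3 and 4 hold for every initial state, so

$$\liminf\eta^{-2}\mathbb E|x_B-\bar x_B|_H^2\ge\max\Big\{c\mathcal D,\ \frac{\chi^2}4\int_0^{c_0n}T-CR^{-1/3}\mathcal D\Big\}.$$

Let $n\to\infty$ and substitute in (21). ∎

*Proof of Theorem 1(iii).* Repeat both proofs with the routing target and every $\bar x_q$ equal to $x^\star$, and with $S_q=0$. ∎

*Proof of Theorem 2.* In a common eigenbasis, $y=\Sigma^{-1/2}(x-x^\star)/\eta$ obeys (4) exactly, with $n=B$, $\Gamma=\eta H$ and $\lambda_j=h_j\sigma_j^2$. The loss is $\frac12\eta^2\mathbb E|y_0|_M^2$, so Lemma 4 gives the lower bound.

For the upper bound, take a minimizing $\rho$ and let $S=\{j:\rho(j)\eta h_j\le1\}$. A router that knows the model observes the noise. Let it apply (6) to the coordinates in $S$, or use $a_1$ throughout if $S$ is empty. For large $B$, Lemma 2 applies. With Lemma 1(e) and the rearrangement inequality, it bounds the loss on $S$ by $C\eta^2\sum_{j\in S}\rho(j)h_j\sigma_j^2$.

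The choices are independent of the noise outside $S$. For $j\notin S$, therefore,

$$\mathbb E(x_{q+1}-x^\star)_j^2\le(1-\eta a_1h_j)\,\mathbb E(x_q-x^\star)_j^2+\eta^2a_K^2\sigma_j^2 .$$

This coordinate contributes at most $C\eta\sigma_j^2$ in the limit. The total is at most $C\mathcal A$. ∎

### A.5 Few decisions and bounded noise

*Proof of Proposition 1.* Translate so that $x^\star=0$, and diagonalize $H$. Define $x_q'$ with the same start and the same multipliers as $x_q$, but omit the noise at decision steps. On all other steps the multiplier is predictable. With $\varrho_j=1-\eta a_Kh_j>0$, we thus have

$$\mathbb E(x'_{q+1,j})^2\ge\varrho_j^2\,\mathbb E(x'_{q,j})^2+\eta^2a_1^2\Sigma_{jj}\Pr(q\text{ is not a decision step}).$$

Iterating gives

$$\mathbb E(x'_{B,j})^2\ge\eta^2a_1^2\Sigma_{jj}\Big(\sum_{k<B}\varrho_j^{2k}-N\Big)=(1-o(1))\frac{\eta a_1^2\Sigma_{jj}}{2a_Kh_j}.$$

By contraction, $|x_B-x_B'|\le\eta a_K\sum|\xi_q|$, where the sum is over decision steps. These steps are designated predictably, so Cauchy–Schwarz gives
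$$\mathbb E|x_B-x_B'|^2\le\eta^2a_K^2N^2\operatorname{tr}\Sigma=o(\eta).$$
The triangle inequality in $L^2$ completes the proof. ∎

*Proof of Proposition 2.* The bounds (18) and (19) use only contraction and (8), so they remain valid. Suppose $|\xi_q|\le W$. For a predictable unit vector $e$, the conditional mean of $|\langle e,\xi_q\rangle|$ is at least $\lambda_{\min}(\Sigma)/W$.

Let $Y_q=|x_q-\widehat x|/\eta$. When $Y_q>0$, let $e$ be the direction of $x_q-\widehat x$. The rule gives

$$Y_{q+1}\le Y_q-\frac{a_K+a_1}2\langle e,g_q\rangle-\frac{a_K-a_1}2|\langle e,g_q\rangle|+\frac{a_K^2|g_q|^2}{2Y_q}.$$

Suppose that $\eta$ is small and $|H(x_q-x^\star)|\le\eta^{1/3}$. Then the increment of $Y_q$ is bounded. Its conditional mean is at most a negative constant whenever $Y_q$ exceeds a fixed level. A Taylor expansion gives $t>0$, $\varrho\in(0,1)$ and $A<\infty$, independent of $\eta$, such that

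$$\mathbb E_qe^{tY_{q+1}}\le\varrho e^{tY_q}+A .$$

Let $\mathcal E$ be the event that $\varrho^ne^{tY_m}\le1$ and that the gradient bound holds for all $m\le q<B$. Iterating the last inequality, with the process killed when the bound first fails, gives $\mathbb E[e^{tY_B}\mathbf 1_{\mathcal E}]\le1+A/(1-\varrho)$.

By (18) and (19), the complement of $\mathcal E$ is rare and contributes $o(\eta^2)$. Hence $\mathbb E|x_B-\widehat x|^2=O(\eta^2)$. Since $\mathbb E|\widehat x-x^\star|^2=O(1/B)$, the claim follows. ∎
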